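# The Sample Complexity of Geometric Information Decomposition on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric information decomposition (GID) summarizes a law on $S^{d-1}$ by the entropy gaps between nested harmonic maximum-entropy fits. The level-$L$ fit has order $d^L$ parameters. We show that its gap can be estimated from far fewer observations. Fix $L\ge2$ and consider all laws within a fixed KL divergence of uniformity. Uniformly consistent estimation is possible if and only if $n/d^{L-1}\to\infty$. Selecting the harmonic order to a fixed tolerance also has sample complexity $d^{L-1}$. In contrast, the plug-in profile and every estimator of the fitted parameter need order $d^L$ observations. The upper bound rests on a quadratic expansion of entropy that remains accurate for moment errors of constant Euclidean size. The lower bound hides many weak modes in a bounded density perturbation.

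## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be independent draws from a law $P$ on $S^{d-1}$, and let $\sigma$ be the uniform law. Let $p_\ell^P$ be the density of largest entropy that shares the harmonic moments of $P$ through degree $\ell$. You and Cho (2026) describe $P$ by the deficits and gaps
$$
D_\ell(P)=\mathrm{KL}(p_\ell^P\sigma\,\|\,\sigma),\qquad I_\ell(P)=D_\ell(P)-D_{\ell-1}(P).
$$
The first gap belongs to the von Mises–Fisher fit. Later gaps record axial and multimodal structure.

Their estimation theory holds the dimension fixed. Their motivating examples include embeddings, where $d$ is large. There they recommend structured or projected features, which change the target. They also leave order selection open. Both issues depend on one question. How many observations does the full profile $(I_1,\dots,I_L)$ require?

Counting parameters suggests $d^L$. Treating the gap as a squared norm of moments suggests $d^{L/2}$. For $L\ge3$, neither is correct. Define
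$$
\mathcal P_B=\{P:\mathrm{KL}(P\|\sigma)\le B\},\qquad
\mathcal R_{n,d}=\inf_{\widetilde I}\sup_{P\in\mathcal P_B}\mathbb E\,|\widetilde I-I_L(P)|.
$$
The class bounds only the total information that GID decomposes. It assumes no model, no smoothness, and no bounds on the density. For fixed $L\ge2$ and $B>0$, we prove that, as $d\to\infty$,
$$
\mathcal R_{n,d}\to0\quad\Longleftrightarrow\quad n/d^{L-1}\to\infty. \tag{1}
$$

**Contributions.** Theorems 2 and 3 show that the entropy deficit is almost exactly quadratic along top-degree perturbations with small supremum norm. Theorem 4 turns this into an estimator of the whole profile. Theorem 5 gives the matching lower bound in (1). Proposition 6 shows that fitting the projection costs a further factor $d$. Theorem 7 determines the sample complexity of order selection. All proofs are in Appendix A.

## 2 RELATED WORK

**Maximum-entropy hierarchies.** Gaps between nested exponential families appear in Amari (2001) and, as connected information, in Schneidman et al. (2003). You and Cho (2026) develop the spherical version. Portnoy (1988) and Barron and Sheu (1991) analyze likelihood fits with a growing number $q$ of parameters. Macke et al. (2011) study the bias of the fitted entropy, which is about $q/(2n)$ under correct specification. These analyses concern $q\ll n$. Our estimator is consistent with $q/n$ almost as large as $d$.

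**Entropy and functional estimation.** Entropy on $q$ symbols has sample complexity $q/\log q$ (Valiant and Valiant, 2011; Wu and Yang, 2016). The closest result to ours is due to Cai et al. (2015). They show that Gaussian entropy is consistently estimable exactly when $n/d\to\infty$. This is a parametric analogue of our case $L=2$, and it uses the log-determinant formula. No such formula is available at higher levels. Smoothness of a functional alone does not give consistency when $n\le q$ (Koltchinskii and Zhilova, 2021). Our estimator has the second-order form of Laurent (1996) and Robins et al. (2008). Its analysis differs because the pilot need not be consistent in Euclidean norm.

**Proof techniques.** Lemma 8 is a transport form of second-order concentration on the sphere (Bobkov et al., 2017). Theorem 2 starts from the integration by parts behind score matching (Hyvärinen, 2005). Moment-matched priors go back to Lepski et al. (1999). Thépaut and Verzelen (2021) use a chain of priors to reduce a matrix problem to rank one, and we use a similar chain. Weak rank-one tensor signals are known to be undetectable (Montanari et al., 2015). The complex product that keeps our densities bounded is a device of Salem and Zygmund (1947).

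## 3 SETUP

Fix $L\ge2$ and $B>0$. Constants $c,C>0$ depend only on $(L,B)$ and may change between lines. We always assume $d\ge d_0(L,B)$. Write $H(Q)=\mathrm{KL}(Q\|\sigma)$ and $Qf=\int f\,dQ$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\sigma)$.

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. It has dimension $h_\ell\sim d^\ell/\ell!$ and Laplace eigenvalue $\Lambda_\ell=\ell(\ell+d-2)$. Put $\mathcal V=\bigoplus_{\ell=1}^L\mathcal H_\ell$ and $q=\dim\mathcal V\sim h_L$. Let $\Pi_\ell$ project onto degrees $1,\dots,\ell$.

We treat moments as polynomials. Define $\phi(x)\in\mathcal V$ by $\langle\phi(x),f\rangle=f(x)$ for $f\in\mathcal V$. The moment of $Q$ is $m(Q)=\int\phi\,dQ$. With $\psi(f)=\log\sigma(e^f)$, set
$$
D(m)=\inf\{H(Q):m(Q)=m\}=\sup_{f\in\mathcal V}\{\langle f,m\rangle-\psi(f)\}.
$$
Then $D_L(P)=D(m(P))\le H(P)$. We write $D_\ell(\cdot)$ for the same function at level $\ell$.

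A boundary point of the moment body forces $Q$ onto the zero set of a nonzero polynomial. Hence $D$ is finite exactly on the interior. There, standard exponential-family theory applies (Brown, 1986). The minimizing law is
$$
\mu_m=e^{\lambda(m)-\psi(\lambda(m))}\sigma,\qquad \lambda(m)=\nabla D(m),
$$
and $\nabla^2D(m)$ is the inverse covariance of $\phi$ under $\mu_m$. The set $\mathcal K=\{m:D(m)\le B\}$ is compact and convex. It contains $m(P)$ for every $P\in\mathcal P_B$.

## 4 ENTROPY DEFICITS IN HIGH DIMENSION

### 4.1 Dimension-free regularity

**Proposition 1 (Regularity).** *For $m\in\mathcal K$, $\|\lambda(m)\|\le C$ and $0\preceq\nabla^2D(m)\preceq C\,\mathrm{Id}$. The same holds at every level $\ell\le L$.*

Thus a Euclidean estimate of the moment gives an estimate of the deficit. This handles the levels below $L$. At level $L$, the Euclidean error of the empirical moment is about $\sqrt{d^L/n}$, which is too large.

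### 4.2 Main structural properties

The natural and mean parameters can be far apart. They nevertheless agree along top-degree directions whose supremum norm is $o(d)$.

**Theorem 2 (Natural and mean parameters).** *For $m\in\mathcal K$, $b\in\mathcal H_L$, and $s\ge2$,*
$$
|\langle\lambda(m)-m,b\rangle|\le C\left(\frac{\|b\|}{\sqrt s}+s^L\,\frac{\|b\|_\infty}{d}\right).
$$

This suggests the weak norm
$$
\|v\|_{\mathrm w}=\min\bigl\{\|a\|+\|b\|_\infty/d:\ v=a+b,\ a\in\mathcal V,\ b\in\mathcal H_L\bigr\}.
$$
A random unit vector of $\mathcal H_L$ has weak norm $O_p(d^{-1/2})$.

**Theorem 3 (Quadratic expansion).** *Let $m,m'\in\mathcal K$ and $v=m-m'$. If $\|v\|_{\mathrm w}\le1$, then $\|v\|\le C$ and*
$$
\Bigl|D(m)-D(m')-\langle\lambda(m'),v\rangle-\tfrac12\|v\|^2\Bigr|\le C\|v\|_{\mathrm w}^{1/(2L+1)}.
$$

The quadratic term is the same at every base point $m'$, and it need not be small. The remainder is controlled by the weak norm alone.

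## 5 ESTIMATION THEORY

Split the data into two parts of size $n_1=\lfloor n/2\rfloor$. Let $\widehat m_1$ be the empirical moment of the first part. Define the pilot
$$
\bar m\in\arg\min_{m\in\mathcal K}\|\widehat m_1-m\|_{\mathrm w},
$$
choosing the minimizer of least Euclidean norm. Let $\bar p$ be the density of $\mu_{\bar m}$. With sums over the second part, set
$$
\widetilde D_L=\frac1{n_1}\sum_i\log\bar p(X_i)+\frac1{2n_1(n_1-1)}\sum_{i\ne j}\langle\phi(X_i)-\bar m,\phi(X_j)-\bar m\rangle, \tag{2}
$$
truncated to $[0,B]$. The first term is a held-out log score. The second estimates half the squared moment residual without bias. For $\ell<L$, put $\widetilde D_\ell=D_\ell(\Pi_\ell\bar m)$, with $\widetilde D_0=0$. Differences give the estimated gaps.

**Theorem 4 (Upper bound).** *For $n\ge d^{L-1}$,*
$$
\sup_{P\in\mathcal P_B}\mathbb E\max_{\ell\le L}|\widetilde D_\ell-D_\ell(P)|\le C\left(\frac{d^{L-1}}n\right)^{1/(4L+2)}.
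$$

**Theorem 5 (Lower bound).** *For every fixed $A\ge1$ and every sequence $n\le Ad^{L-1}$,*
$$
\liminf_{d\to\infty}\mathcal R_{n,d}\ge cA^{-L}.
$$

Together these theorems prove (1).

For $L\ge3$, the lower bound compares two moment perturbations of equal norm. One is diffuse, and its entropy cost is quadratic by Theorem 3. The other is a sum of order $d^{L-2}$ zonal harmonics. A law can produce that sum cheaply by moving mass $O(1/d)$ into small caps. The sampled law has the same moments but has no such caps, so the data do not reveal the saving. To reach every constant $A$, we place the caps in a subspace of dimension about $d/A$.

The projection itself is harder to estimate than its entropy.

**Proposition 6 (Cost of fitting).**

1. *Let $P=\sigma$ and $n\ge d^{L-1}$. With probability at least $1/2$, the plug-in deficit $D(n^{-1}\sum_i\phi(X_i))$ is at least $cd^L/n$. It may be infinite.*
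2. *If $n=o(d^L)$, then $\liminf_{d\to\infty}\inf_{\widetilde\lambda}\sup_{P\in\mathcal P_B}\mathbb E\|\widetilde\lambda-\lambda(m(P))\|\ge c$.*

**Weighted observations.** Deterministic weights on i.i.d. draws from $P$ can be discarded. Importance weights with a known upper bound can be converted into i.i.d. draws by rejection. Theorem 4 then applies with $n$ equal to the accepted sample size.

## 6 ORDER SELECTION

Fix a maximal level $L$ and tolerances $0<\epsilon_1<\epsilon_2\le1$. Call an order $\ell\le L$ *correct* if $D_L(P)-D_\ell(P)\le\epsilon_2$ and no smaller order $\ell'$ has $D_L(P)-D_{\ell'}(P)\le\epsilon_1$. A correct order omits little information and is no larger than necessary. Define
$$
\widehat\ell=\min\{\ell:\widetilde D_L-\widetilde D_\ell\le(\epsilon_1+\epsilon_2)/2\}.
$$

**Theorem 7 (Order selection).**

1. *If $n\ge C(\epsilon_2-\epsilon_1)^{-(4L+2)}d^{L-1}$, then $\widehat\ell$ is correct with probability at least $0.9$ for every $P\in\mathcal P_B$.*
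2. *Suppose $\epsilon_2\le c$. There is $c'=c'(L,B,\epsilon_1)>0$ such that no rule has this guarantee when $n\le c'd^{L-1}$ and $d$ is large. This remains true when densities are restricted to $[1/2,2]$.*

## 7 DISCUSSION

The full GID profile is estimable with a factor $d$ fewer observations than the fit it summarizes. The dependence on $d$ is sharp, with no logarithmic factors.

The results have three limits. The powers of $n/d^{L-1}$ in Theorems 4 and 5 do not match. The bound $B$ is fixed and known, so strongly concentrated laws are not covered. Finally, we make no claim about computation. The pilot involves the supremum norm of a degree-$L$ polynomial. Whether a polynomial-time estimator attains (1) for $L\ge3$ remains open.

## A PROOFS

### A.1 Standard facts and two lemmas

**(F1) Transport** (Otto and Villani, 2000). Every $Q$ admits a coupling $X\sim Q$, $Z\sim\sigma$ with $\mathbb E\,\mathrm{dist}(X,Z)^2\le2H(Q)/(d-2)$. The distance is geodesic.

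**(F2) Hypercontractivity** (Beckner, 1992). A polynomial $f$ of degree at most $j$ on a sphere satisfies $\|f\|_p\le C_jp^{j/2}\|f\|$ for $p\ge2$. The constant does not depend on the dimension.

**(F3) Small balls** (Carbery and Wright, 2001). Let $F\neq0$ be a polynomial of degree at most $L$ in a standard Gaussian vector. Then $\Pr\{|F|\le t(\mathbb EF^2)^{1/2}\}\le Ct^{1/L}$.

**(F4) Moments of sums** (Latała, 1997, with symmetrization). For i.i.d. centered $\xi_i$ and $p\ge2$,
$$
\Bigl\|\sum_{i\le n}\xi_i\Bigr\|_p\le C\sup_{2\le s\le p}\frac ps\Bigl(\frac np\Bigr)^{1/s}\|\xi_1\|_s.
$$

**(F5) Bernstein's inequality.** On a great circle, $f\in\mathcal V$ is a trigonometric polynomial of degree at most $L$. Its first two derivatives are bounded by $L\|f\|_\infty$ and $L^2\|f\|_\infty$. Hence $\|f\|_\infty$ is at most twice its maximum on a $(2L)^{-1}$-net of size $e^{Cd}$. For random $f\in\mathcal V$, this gives
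$$
\mathbb E\|f\|_\infty\le C\sup_y(\mathbb E|f(y)|^d)^{1/d}. \tag{3}
$$

**(F6) Addition formula.** We have $\langle\phi(x),\phi(y)\rangle=\sum_{\ell=1}^Lh_\ell G_\ell(x^\top y)$, so $\|\phi(x)\|^2=q$. Here $G_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^\ell$, where $\zeta$ is a coordinate of a uniform point on $S^{d-2}$. Consequently $G_\ell(t)=t^\ell+O(1/d)$ uniformly in $t$ for fixed $\ell$, and
$$
|G_\ell(t)|\le t^2+1/(d-1)\quad\text{for all }\ell\ge2. \tag{4}
$$
For independent uniform $z,z'$ and $0\le s<d/2$, we also use $\mathbb Ee^{s(z^\top z')^2}\le(1-2s/d)^{-1/2}$.

**Lemma 8.** *For $f\in\mathcal V$ and any $Q$,*
$$
|Qf|\le C\bigl\{\sqrt{H(Q)}\,\|f\|+H(Q)\|f\|_\infty/d\bigr\}.
$$
*The coupling in (F1) satisfies $\mathbb E\|\phi(X)-\phi(Z)\|^2\le CH(Q)d^{L-1}$.*

*Proof.* By (F5),
$$
|f(X)-f(Z)|\le|\nabla f(Z)|\,\mathrm{dist}(X,Z)+\tfrac12L^2\|f\|_\infty\mathrm{dist}(X,Z)^2.
$$
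Take expectations and use $\sigma f=0$, $\sigma|\nabla f|^2\le\Lambda_L\|f\|^2$, and (F1). For the second claim, each unit $f\in\mathcal V$ has $\|f\|_\infty\le\sqrt q$. Thus $\|\phi(x)-\phi(z)\|\le L\sqrt q\,\mathrm{dist}(x,z)$. ∎

**Lemma 9.** *Let $b\in\mathcal H_L$, $f\in\mathcal V$, and $\Gamma=\Lambda_L^{-1}\nabla b\cdot\nabla f$. Then $\Gamma$ has degree at most $2L$, its mean is $\langle b,f\rangle$, and*
$$
\|\Gamma-\langle b,f\rangle\|\le C\|f\|\,\|b\|_\infty/d.
$$

*Proof.* We may assume $f\in\mathcal H_\ell$ with $1\le\ell\le L$. For $u\in\mathcal H_k$, the product rule for the Laplacian gives
$$
\langle\Gamma,u\rangle=\frac{\Lambda_L+\Lambda_\ell-\Lambda_k}{2\Lambda_L}\,\sigma(bfu). \tag{5}
$$
This proves the claims about degree and mean. It remains to bound (5) for $1\le k\le2L$.

Represent $b,f,u$ by traceless symmetric tensors $T_b,T_f,T_u$. Let $W$ be standard Gaussian in $\mathbb R^d$. A homogeneous polynomial $F$ of degree $j$ satisfies $\sigma F=\mathbb EF(W)/\mathbb E|W|^j$, and $\mathbb E|W|^j\asymp d^{j/2}$. Hence the Frobenius norms obey $|T_f|\asymp d^{\ell/2}\|f\|$ and $|T_u|\asymp d^{k/2}\|u\|$.

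Apply Wick's formula to $bfu$. Pairings within one tensor vanish. A surviving pairing has $i$ links between $b$ and $f$, $j$ between $b$ and $u$, and $e$ between $f$ and $u$, where
$$
i+j=L,\qquad i+e=\ell,\qquad j+e=k.
$$
Since $\ell\le L$ and $k\ge1$, we must have $j\ge1$.

If $i=0$, then $k=L+\ell$. The prefactor in (5) is $-L\ell/\Lambda_L=O(1/d)$, and $|\sigma(bfu)|\le\|b\|_\infty\|f\|\|u\|$ suffices.

Now let $i,j\ge1$. Split an order-$i$ tensor $T$ into its $d^{i-1}$ fibers. This writes $T$ as a sum of rank-one tensors whose norms total at most $d^{(i-1)/2}|T|$. By polarization, $T_b$ is at most $C\|b\|_\infty$ on unit rank-one tensors. Slice $T_f$ and $T_u$ along their shared indices $\gamma\in[d]^e$. The contraction is at most
$$
\sum_\gamma|\langle T_b,T_{f,\gamma}\otimes T_{u,\gamma}\rangle|\le C\|b\|_\infty d^{(L-2)/2}\sum_\gamma|T_{f,\gamma}||T_{u,\gamma}|\le C\|b\|_\infty d^{(L-2)/2}|T_f||T_u|.
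$$
Divide by $d^{(L+\ell+k)/2}$ to get $|\sigma(bfu)|\le C\|b\|_\infty\|f\|\|u\|/d$. The prefactor in (5) is bounded. ∎

### A.2 Proof of Proposition 1

Let $f=\sum_\ell f_\ell\in\mathcal V$ have unit norm. For standard Gaussian $W$, define the polynomial
$$
F(W)=\sum_\ell(|W|/\sqrt d)^\ell f_\ell(W/|W|).
$$
Radius and direction are independent, so $\mathbb E\{F(W)-f(W/|W|)\}^2\le C/d$. In particular, $\mathbb E(F-a)^2\ge1/4$ for every $a\in\mathbb R$. Chebyshev's inequality and (F3) give
$$
\sigma(|f-a|\le t)\le Ct^{1/L}+C/(dt^2).
$$

Let $\mu=\mu_m$. Every event $E$ satisfies $\mu(E)\log\{1/\sigma(E)\}\le B+\log2$. Choose $t=t(L,B)$ small and then $d_0$ large. We obtain
$$
\mu(|f-a|\le t)<1/4\quad\text{for all unit }f\in\mathcal V\text{ and all }a. \tag{6}
$$
Thus $\mathrm{Var}_\mu f\ge3t^2/4$, which bounds the Hessian.

Let $p$ be the density of $\mu$. Since $\mu(\log p)_-\le1/e$, we have $\mu|\log p|\le B+1$. Hence $|\lambda-\psi(\lambda)|\le2(B+1)$ with $\mu$-probability at least $1/2$. Apply (6) to $f=\lambda/\|\lambda\|$. It gives $\|\lambda\|\le2(B+1)/t$. The argument applies equally at lower levels. ∎

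### A.3 Proof of Theorem 2

Write $\lambda=\lambda(m)$ and $\mu=\mu_m=p\sigma$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,s]$, $\chi=0$ on $[s+1,\infty)$, and $|\chi'|\le2$. Below, $\chi$ and $\chi'$ are evaluated at $\log p$. Split
$$
\langle m,b\rangle=\mu[\chi b]+\mu[(1-\chi)b].
$$
Markov's inequality gives $\mu(\log p>s)\le(B+1)/s$.

*The tail.* Let $\pi=\mu[1-\chi]\le C/s$. If $\pi>0$, put $Q=(1-\chi)\mu/\pi$. Then
$$
\pi H(Q)\le\mu(\log p)_++\pi\log(1/\pi)\le B+1.
$$
Lemma 8 gives
$$
|\mu[(1-\chi)b]|=\pi|Qb|\le C(\|b\|/\sqrt s+\|b\|_\infty/d).
$$

*The bulk.* Let $\Gamma=\Lambda_L^{-1}\nabla b\cdot\nabla\lambda$ and $\Gamma_0=\Gamma-\langle b,\lambda\rangle$. We have $\nabla(\chi p)=(\chi+\chi')p\nabla\lambda$. Integration by parts therefore gives
$$
\mu[\chi b]=\mu[(\chi+\chi')\Gamma]=\langle b,\lambda\rangle\,\mu[\chi+\chi']+\mu[(\chi+\chi')\Gamma_0].
$$
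Here $|\mu[\chi+\chi']-1|\le C/s$ and $|\langle b,\lambda\rangle|\le C\|b\|$.

For the last term, let $s'=s/(s-1)$. Since $\sigma p=1$,
$$
\|p\,\mathbf 1\{p\le e^{s+1}\}\|_{s'}\le e^{(s+1)/s}\le e^{3/2}.
$$
Hölder's inequality, (F2), Lemma 9, and Proposition 1 yield
$$
|\mu[(\chi+\chi')\Gamma_0]|\le C\|\Gamma_0\|_s\le Cs^L\|b\|_\infty/d.
$$
Adding the bounds proves the theorem. ∎

### A.4 Proof of Theorem 3

Let $\eta=\|v\|_{\mathrm w}\in(0,1]$. Write $v=a+b$ with $b\in\mathcal H_L$ and $\|a\|+\|b\|_\infty/d=\eta$. Apply Lemma 8 to $\mu_m$ and $\mu_{m'}$:
$$
\|v\|^2=\langle v,a\rangle+\mu_mb-\mu_{m'}b\le\|v\|+C(\|b\|+1)\le C(\|v\|+1).
$$
Hence $\|v\|\le C$ and $\|b\|\le C$.

The segment $m_t=m'+tv$ lies in $\mathcal K$. The remainder in the theorem equals
$$
\int_0^1\bigl\langle\{\lambda(m_t)-m_t\}-\{\lambda(m')-m'\},\,a+b\bigr\rangle\,dt.
$$
The first argument equals $\lambda(m_t)-\lambda(m')-tv$ and has norm at most $C$. So $a$ contributes at most $C\eta$. By Theorem 2, $b$ contributes at most $C(s^{-1/2}+s^L\eta)$. Take $s=2\eta^{-2/(2L+1)}$. ∎

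### A.5 Proof of Theorem 4

Put $\theta=d^{L-1}/n\le1$ and $m=m(P)$.

*Uniform noise.* Let $Z_1,\dots,Z_{n_1}$ be i.i.d. uniform. Let $g$ be the degree-$L$ component of $n_1^{-1}\sum_i\phi(Z_i)$. For fixed $y$, $g(y)=\sqrt{h_L}\,n_1^{-1}\sum_i\xi_i$ with $\xi_i=\sqrt{h_L}\,G_L(Z_i^\top y)$. These variables are centered, and $\|\xi_i\|_s\le Cs^{L/2}$ by (F2).

For $2\le s\le d$, we have $n_1/d\ge s^{L-2}/3$. Therefore $(n_1/d)^{1/2-1/s}\ge cs^{L/2-1}$. Fact (F4) with $p=d$ now gives $\|\sum_i\xi_i\|_d\le C\sqrt{n_1d}$. By (3),
$$
\mathbb E\|g\|_\infty\le C\sqrt{h_Ld/n}\le Cd\sqrt\theta. \tag{7}
$$

*The pilot.* Couple each $X_i$ with a uniform $Z_i$ as in (F1), independently across $i$. Then
$$
\widehat m_1-m=\frac1{n_1}\sum_i\{\phi(X_i)-\phi(Z_i)-m\}+\frac1{n_1}\sum_i\Pi_{L-1}\phi(Z_i)+g.
$$
The first two terms are centered averages. Each has expected squared norm at most $C\theta$. This follows from Lemma 8 for the first and from the dimension for the second. With (7), $\mathbb E\|\widehat m_1-m\|_{\mathrm w}\le C\sqrt\theta$.

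Put $v=m-\bar m$ and $\eta=\|v\|_{\mathrm w}$. Since $m\in\mathcal K$, we have $\eta\le2\|\widehat m_1-m\|_{\mathrm w}$. Thus $\mathbb E\eta\le C\sqrt\theta$. For $\ell<L$, $\|\Pi_\ell v\|\le\eta$. Proposition 1 gives $|\widetilde D_\ell-D_\ell(P)|\le C\eta$.

*The correction.* Condition on the first part and suppose $\eta\le1$. Write $\varepsilon_i=\phi(X_i)-m$. Before truncation, (2) equals
$$
D(\bar m)+\langle\lambda(\bar m),v\rangle+\tfrac12\|v\|^2+\frac1{n_1}\sum_i\langle\lambda(\bar m)+v,\varepsilon_i\rangle+\frac{\sum_{i\ne j}\langle\varepsilon_i,\varepsilon_j\rangle}{2n_1(n_1-1)}.
$$
By Theorem 3, the first three terms sum to $D(m)$ up to $C\eta^{1/(2L+1)}$.

Let $\Sigma$ be the covariance of $\phi(X)$, and let $T=\mathbb E\{\phi(X)-\phi(Z)\}^{\otimes2}$. Then $\Sigma\preceq2\,\mathrm{Id}+2T$ and $\operatorname{tr}T\le Cd^{L-1}$. Therefore
$$
\|\Sigma\|_{\rm op}\le Cd^{L-1},\qquad\operatorname{tr}\Sigma^2\le C(d^L+d^{2L-2})\le Cd^{2L-2}.
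$$
Also $\|\lambda(\bar m)+v\|\le C$. The last two terms are centered, with variances at most $C\theta$ and $C\theta^2$.

On $\{\eta>1\}$, truncation bounds the error by $B\eta$. Jensen's inequality completes the proof. ∎

### A.6 Two priors

Let $L\ge3$. Fix a small amplitude $\tau\le\tau_0(L,B)\le1/16$, a number $M\ge1$, and $\delta,\alpha\in(0,1]$. Put
$$
k=\lfloor\delta d\rfloor,\qquad r=\lfloor\alpha k^{L-2}\rfloor.
$$
We use two configurations. The *global* one has $\delta=1$. The *local* one has $\alpha=1$ and $\delta\le\delta_0(L,B)$. Asymptotic symbols may depend on $(\tau,M,\delta,\alpha)$. The constants $c,C$ still depend only on $(L,B)$.

Write $x=(\rho\omega,x^\perp)$ with $\rho\in[0,1]$ and $\omega\in S^{k-1}$.

**The base law.** In the global configuration, let $w_0=0$ and $P_0=\sigma$. In the local one, put $f_1=\rho^2-k/d$. Put $f_2=f_1$ if $L\ge4$, and $f_2=x_d$ if $L=3$. Let $\sigma_*$ be $\sigma$ conditioned on $\{f_1\ge1/5,\ f_2\ge1/5\}$.

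For $\delta_0\le0.16$, this event contains $\{x_1\ge0.6,\ x_d\ge0.6\}$, and hence a cap of fixed radius. So $H(\sigma_*)\le Cd$. Choose $w_0=c/d$ with $w_0H(\sigma_*)\le B/2$. Set
$$
P_0=(1-w_0)\sigma+w_0\sigma_*,\qquad m_0=m(P_0),\qquad Q_0=\mu_{m_0}.
$$
Then $H(Q_0)\le B/2$. By uniqueness, $Q_0$ inherits the symmetries of $P_0$. It is invariant under rotations of $\omega$. For $L\ge4$, it is also invariant under rotations of $x^\perp$.

**Lemma 10.** *There is $\epsilon=\epsilon(L,B)>0$ such that $E=\{\rho\ge\epsilon\}$ has $Q_0(E)\ge c/d$, provided $\delta_0\le\epsilon^2$.*

*Proof.* The global case has $\rho=1$. In the local case, $f_1f_2$ has degree at most $L$ and nonnegative $\sigma$-mean. Hence $Q_0(f_1f_2)=P_0(f_1f_2)\ge w_0/25$.

The functions $f_2$ and $f_3=\rho-\sqrt{k/d}$ are $2$-Lipschitz. Their second moments under $\sigma$ are at most $2/d$, because $\mathrm{Var}_\sigma(\rho^2)\le2k/d^2$. By (F1), their second moments under $Q_0$ are at most $C/d$. Outside $E$, $|f_1|\le2\epsilon|f_3|$. Since $|f_1f_2|\le1$,
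$$
w_0/25\le C\epsilon/d+Q_0(E).
$$
Choose $\epsilon$ small. ∎

**The perturbations.** Let $\mathcal W\subset\mathcal H_L$ consist of the homogeneous harmonic polynomials of degree $L$ in the first $k$ coordinates. Its dimension is $h\sim k^L/L!$. For $z\in S^{k-1}$, let $K_z\in\mathcal W$ represent evaluation at $(z,0)$. Then
$$
\|K_z\|^2=h/\sigma(\rho^{2L})\sim h_L.
$$
Put $U_z=K_z/\|K_z\|$. The inner product $\langle U_z,U_{z'}\rangle$ is $G_L(z^\top z')$ in dimension $k$.

Let $\xi$ equal $a_M$ with probability $M^3/(1+M^3)$ and $-Ma_M$ otherwise. Choose $a_M\in(0,1]$ so that $\mathbb E\xi^2=1$. Then $\mathbb E\xi^3=0$ and $\mathbb E[\xi^2;\xi<0]=1/(M+1)$.

A *spiked* element is $\xi U_z$, with $z$ uniform and independent of $\xi$. A *diffuse* element is uniform on the unit sphere of $\mathcal W$. Both have mean zero, covariance $\mathrm{Id}/h$, and zero third moment tensor.

Take independent elements $g_1,\dots,g_r$, each of either type. Define
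$$
b=\frac\tau{\sqrt r}\sum_jg_j,\qquad Z(x)=\prod_j\Bigl(1+\frac{i\,g_j(x)}{\sqrt r}\Bigr).
$$
Let $F$ be $\operatorname{Im}Z$ truncated to $[-4,4]$. Set
$$
p_g=\frac{1+\tau F}{1+\tau\,\sigma F},\qquad P_g=(1-w_0)p_g\sigma+w_0\sigma_*.
$$
We have $1/2\le p_g\le2$ and $\log p_g\le C\tau$. So $P_g\in\mathcal P_B$ when $\tau_0$ is small. The *spiked prior* takes all $g_j$ spiked. The *diffuse prior* takes all of them diffuse.

**Lemma 11 (Moments).** *Under either prior, $\|b\|\to\tau$ and $\|m(P_g)-m_0-b\|\to0$ in probability. For any assignment of types and every fixed $N$,*
$$
\mathbb E\,\sigma(|Z|>3)=O(d^{-N}). \tag{8}
$$

*Proof.* The diagonal part of $\|b\|^2$ obeys the law of large numbers. The off-diagonal part is centered with variance at most $2\tau^4/h$.

The law of $g_j$ is invariant under rotations of $\omega$. Therefore
$$
\mathbb E|g_j(x)|^p=\rho^{Lp}\,\mathbb E\|g_j\|_p^p\big/\sigma(\rho^{Lp}).
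$$
By (F2), this is $O(1)$ uniformly in $x$ for each fixed $p$. For $p=2$, it is at most $3/2$ outside a set of exponentially small measure. Rosenthal's inequality shows that $r^{-1}\sum_jg_j(x)^2$ has centered $p$th moment $O(r^{-p/2})$. Since $|Z|^2\le\exp(r^{-1}\sum_jg_j^2)$ and $d=O(r)$, we obtain (8).

Independence also gives $\sup_x\mathbb E|Z(x)|^4=O(1)$. With (8), this shows $\mathbb E\|F-\operatorname{Im}Z\|^2\to0$.

Put $V=\operatorname{Im}Z-b/\tau$ and $\Xi(x,y)=\mathbb Eg_1(x)g_1(y)$. The kernel $\Xi$ is $O(1)$, and $\|\Xi(x,\cdot)\|^2\le q/h^2=O(1/h)$. Expanding the product gives
$$
|\mathbb EV(x)V(y)|\le\sum_{j\ge3}|\Xi(x,y)|^j/j!=O(\Xi(x,y)^2).
$$
By Cauchy–Schwarz and (F2),
$$
\mathbb E\{(\sigma V)^2+\|\Pi_LV\|^2\}=\iint\{1+\langle\phi(x),\phi(y)\rangle\}\,\mathbb EV(x)V(y)\,d\sigma\,d\sigma=O(\sqrt q/h)\to0.
$$
Hence $\sigma F\to0$ and $\|\tau\Pi_LF-b\|\to0$ in probability. Finally, $m(P_g)=m_0+(1-w_0)\tau\Pi_LF/(1+\tau\sigma F)$. ∎

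**Lemma 12 (Indistinguishability).** *There is $c_M>0$, depending only on $(L,M)$, with the following property. If $n\tau^2\le c_Mrk$, the marginal laws of the sample under the two priors have total variation distance at most $1/10+o(1)$.*

*Proof.* We may take $n$ as large as allowed, so $n\asymp d^{L-1}$. Consider $N=4n$ independent pairs $(X,Y)$. Here $X\sim\sigma$, and $Y\in\{\pm1\}$ has conditional mean $\tau F(X)$. Each label is positive with probability at least $3/8$. So at least $n$ labels are positive with probability $1-o(1)$. The first $n$ such points are i.i.d. with density $p_g$. Replacing each by a draw from $\sigma_*$ with probability $w_0$ gives a sample from $P_g$. It suffices to compare the labelled experiments.

Change the elements from spiked to diffuse one at a time. At step $j$, condition on all the others and write $g=g_j$. Let $Z'$ be the product without factor $j$, and let $\Omega=\{|Z'|\le3\}$. Since $|Z'|\le|Z|$, (8) gives $\sigma(\Omega^c)\le d^{-2L}$ outside an event of probability $O(d^{-2L})$.

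*Linearization.* Relative to $\sigma$ and a uniform label, one pair has density $1+\tau yF(x)$. Compare it with the signed density
$$
\ell_g(x,y)=1+\tau y\mathbf 1_\Omega(x)\bigl\{\operatorname{Im}Z'(x)+\operatorname{Re}Z'(x)\,g(x)/\sqrt r\bigr\}.
$$
They agree when $x\in\Omega$ and $|g(x)|\le\sqrt r/3$. Since $\|g\|\le M$, (F2) shows that their $L^1$ distance is $O(d^{-2L})$, uniformly in $g$. Their $N$-fold products differ by $O(Nd^{-2L})$ in $L^1$. Over all $r$ steps, these errors sum to $o(1)$.

*One step.* The function $\ell_0$ is a probability density with $\ell_0\ge1/2$. Write $\ell_g/\ell_0=1+Tg/\sqrt r$. The linear map $T$ sends $\mathcal W$ to centered functions in $L^2(\ell_0)$, and $\|T\|^2\le18\tau^2$. Put $t=18N\tau^2/r\le72c_Mk$.

Expand the products over subsets of observations. Terms from different subsets are orthogonal in $L^2(\ell_0^{\otimes N})$. Terms of order at most three cancel between the two types. Hence
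$$
\begin{aligned}
\|\mathbb E_{\rm sp}\ell_g^{\otimes N}-\mathbb E_{\rm df}\ell_g^{\otimes N}\|_1^2
&\le\sum_{s\ge4}\frac{t^s}{s!}\|\mathbb E_{\rm sp}g^{\otimes s}-\mathbb E_{\rm df}g^{\otimes s}\|^2\\
&\le2t^4\sum_{\rm types}\mathbb E\bigl[\langle g,g'\rangle^4e^{t|\langle g,g'\rangle|}\bigr].
\end{aligned}
$$
Here $g'$ is an independent copy of $g$. We used $\|\mathbb Eg^{\otimes s}\|^2=\mathbb E\langle g,g'\rangle^s$.

For both types, (F2) gives $\mathbb E\langle g,g'\rangle^8\le CM^{16}h^{-4}$. For both types, $\mathbb Ee^{2t|\langle g,g'\rangle|}\le C$ when $c_M$ is small. For spikes this follows from (4) in dimension $k$. For diffuse elements the expectation is at most $2e^{2t^2/h}$.

By Cauchy–Schwarz, one step costs at most $CM^4t^2/h$. The total is at most $CM^4rt^2/h\le CM^4c_M^2$. The constants here depend only on $L$. Choose $c_M$ small. ∎

**Lemma 13 (Separation).** *Under both priors, $D_{L-1}(P_g)=D_{L-1}(P_0)+o_p(1)$. Moreover,*
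$$
\begin{aligned}
D_L(P_g)&=D(m_0)+\tau^2/2+o_p(1)&&\text{(diffuse)},\\
D_L(P_g)&\le D(m_0)+C\tau\sqrt\alpha\,\delta^{L/2}+C\tau^2/M+o_p(1)&&\text{(spiked)}.
\end{aligned}
$$

*Proof.* The first claim follows from Lemma 11 and Proposition 1.

*Diffuse prior.* The direction $b/\|b\|$ is uniform in $\mathcal W$. Its value at any point is sub-Gaussian with variance proxy at most $q/h=O(1)$. By (3), $\|b\|_\infty=O_p(\sqrt d)$. Hence $\|m(P_g)-m_0\|_{\mathrm w}\to0$ in probability. Also $\langle\lambda(m_0),b\rangle=O_p(h^{-1/2})$. Apply Theorem 3.

For the spiked prior, let $J=\{j:\xi_j>0\}$. Split $b=b_++b_-$ according to the signs of the $\xi_j$. We modify $Q_0$ to produce $b_+$ at small cost.

*One spike.* For $z\in S^{k-1}$, let $\kappa_z$ mix the uniform laws on the caps $\{\omega^\top z\ge1/2\}$ and $\{\omega^\top z\le-1/4\}$. Choose the weights so that $\omega^\top z$ has mean zero. They tend to $1/3$ and $2/3$. The divergence of $\kappa_z$ from uniformity is at most $Ck$.

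By the Funk–Hecke formula, $\kappa_zu=\gamma_\ell u(z)$ for each degree-$\ell$ harmonic $u$ on $S^{k-1}$. Here $\gamma_1=0$. By (F6),
$$
\gamma_L\to\tfrac13\,2^{-L}+\tfrac23(-4)^{-L}>0.
$$

Let $\nu=Q_0(\cdot\mid E)$. Under $\nu$, $\omega$ is uniform and independent of $(\rho,x^\perp)$. Define $\nu_z$ by giving $\omega$ the law $\kappa_z$ instead. For $f\in\mathcal V$, let $\bar f(\omega)$ be its $\nu$-average over $(\rho,x^\perp)$. Let $\bar f_\ell$ denote the harmonic components of $\bar f$.

For fixed $(\rho,x^\perp)$, the degree-$L$ component of $f$ in $\omega$ comes only from degree-$L$ monomials in the first $k$ coordinates. It therefore equals $\rho^Lu(\omega)$ for a single $u\in\mathcal W$. Integrating over $\omega$ shows $f-u\perp\mathcal W$. Thus $\bar f_L(z)=\nu(\rho^L)\langle K_z,f\rangle$. Consequently,
$$
m(\nu_z)-m(\nu)=\beta U_z+R_z,\qquad\beta=\gamma_L\,\nu(\rho^L)\|K_z\|\ge cd^{L/2}, \tag{9}
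$$
where $\langle R_z,f\rangle=\sum_{\ell=2}^{L-1}\gamma_\ell\bar f_\ell(z)$. In particular, $R_z\perp\mathcal W$, and $R_z$ has mean zero for uniform $z$.

*Removing the remainder.* Put $w=\tau a_M/(\beta\sqrt r)$. We construct a positive measure $\pi$ on $S^{k-1}$ of mass $|\pi|\le5r$ such that
$$
\Bigl\|w\int\{m(\nu_z)-m(\nu)\}\,d\pi(z)-b_+\Bigr\|=o_p(1). \tag{10}
$$

First suppose that $L\ge4$ or that the configuration is global. Take independent $X,X'$, each drawn from $\nu$ or $\nu_z$. The part $x^\perp$ is absent or rotation invariant in dimension at least $d/2$. Hence
$$
X^\top X'=\rho\rho'(\omega^\top z)(\omega'^\top z)+o_p(1).
$$
By (F6), $\|m(\nu_z)-m(\nu)\|^2=h_L\{\gamma_L^2\nu(\rho^L)^2+o(1)\}=\beta^2+o(h_L)$. Orthogonality in (9) gives $\|R_z\|^2=o(h_L)$. So $\pi=\sum_{j\in J}\delta_{z_j}$ satisfies (10), because the expected squared error is at most $w^2r\,o(h_L)=o(1)$.

Now let $L=3$ in the local configuration, so $r=k$. Here $R_z$ is linear in $zz^\top-I_k/k$, while $U_z$ is odd in $z$. The standard norm bound for a square Gaussian matrix gives $\sum_{j\in J}z_jz_j^\top\preceq5I_k$ with probability tending to one. On this event, diagonalize $5I_k-\sum_{j\in J}z_jz_j^\top=\sum_ic_iy_iy_i^\top$. Take
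$$
\pi=\sum_{j\in J}\delta_{z_j}+\sum_i\frac{c_i}2(\delta_{y_i}+\delta_{-y_i}).
$$
This measure has mass $5k$, and the error in (10) is zero.

*Entropy cost.* We have $w|\pi|\le C\tau\sqrt r\,d^{-L/2}\le C\tau/d$. By Lemma 10, this is at most $Q_0(E)$ when $\tau_0$ is small. Thus
$$
Q_1=Q_0+w\int(\nu_z-\nu)\,d\pi(z)
$$
is a probability law. It has the same $(\rho,x^\perp)$-marginal as $Q_0$. On $E$, its conditional law of $\omega$ mixes the uniform law with the $\kappa_z$. The latter have total weight $w|\pi|/Q_0(E)$. The chain rule and convexity of KL divergence give
$$
H(Q_1)\le H(Q_0)+Cw|\pi|k\le D(m_0)+C\tau\sqrt\alpha\,\delta^{L/2}.
$$
For small $\tau_0$, this places $m_1=m(Q_1)$ in $\mathcal K$.

*Negative spikes.* By (10) and Lemma 11, $\|m(P_g)-m_1-b_-\|=o_p(1)$. Proposition 1 gives
$$
D_L(P_g)\le H(Q_1)+\langle\lambda(m_1),b_-\rangle+C\|b_-\|^2+o_p(1).
$$
The moment $m_1$ depends only on $J$ and $(z_j)_{j\in J}$. Given these, the inner product is centered with variance $O(1/h)$. Finally, $\|b_-\|^2\to\tau^2/(M+1)$ in probability, as in Lemma 11. ∎

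### A.7 Proof of Theorem 5

Let $L\ge3$ and use the local configuration. Let $C_1$ be the constant in Lemma 13. Choose
$$
M=\max(1,8C_1),\qquad\delta=c_2/A,\qquad\tau=8C_1\delta^{L/2}.
$$
Then $n\tau^2\le64C_1^2c_2(\delta d)^{L-1}$, while $rk\sim(\delta d)^{L-1}$. For small $c_2=c_2(L,B)$, Lemma 12 applies, and $\delta\le\delta_0$ and $\tau\le\tau_0$.

By Lemma 13, with probability tending to one, the two priors place $I_L$ in deterministic half-lines separated by $\tau^2/5$. Threshold any estimator at their midpoint. By Lemma 12, the two error probabilities sum to at least $0.9-o(1)$. Hence $\mathcal R_{n,d}\ge c\tau^2-o(1)$, and $\tau^2\ge cA^{-L}$.

Now let $L=2$. Let $t_d$ be the median of $|x_1|$ under $\sigma$. For small $\tau$, put
$$
u_z(x)=\tau\operatorname{sign}(|x^\top z|-t_d),\qquad P_z=(1+u_z)\sigma\in\mathcal P_B.
$$
By symmetry, $D_1(P_z)=0$. The function $f=d(x^\top z)^2-1$ has $\|f\|\le\sqrt2$ and $\|f\|_\infty\le d$. The Gaussian limit of $\sqrt d\,x^\top z$ gives $P_zf\ge c\tau$. Lemma 8, applied to the projection of $P_z$, yields $I_2(P_z)\ge c\tau^2$.

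The function $u_z$ is zonal, even, and centered. So $\langle u_z,u_{z'}\rangle/\tau^2$ is an average of the $G_\ell(z^\top z')$ over $\ell\ge2$. For independent uniform $z,z'$, (4) gives
$$
1+\chi^2(\mathbb E_zP_z^{\otimes n}\,\|\,\sigma^{\otimes n})\le\mathbb E\exp\Bigl[n\tau^2\Bigl\{(z^\top z')^2+\frac1{d-1}\Bigr\}\Bigr].
$$
The total variation distance is therefore at most $1/10$ when $n\tau^2\le cd$. Take $\tau^2=c/A$ and use the same testing argument. This gives the stronger bound $c/A$. ∎

### A.8 Proof of Proposition 6

*Part 1.* Let $g$ be the degree-$L$ component of the empirical moment $\widehat m$. Then $\|g\|^2$ has mean $h_L/n$ and variance at most $2h_L/n^2$. By this and the proof of (7), with probability at least $1/2$,
$$
\|g\|^2\ge h_L/(2n),\qquad\|g\|_\infty\le Cd.
$$
If $\widehat D=D(\widehat m)$ is finite, Lemma 8 gives $\|g\|^2=\mu_{\widehat m}g\le C(\widehat D^{1/2}\|g\|+\widehat D)$. Hence $\widehat D\ge c\|g\|^2$.

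*Part 2.* Use the global diffuse prior with $\tau=\tau_0$ and $r=d$. The proof of Lemma 11 uses only $d=O(r)$, so it applies for every $L\ge2$. Put $u=b/\|b\|$ and $\lambda=\lambda(m(P_g))$. Since $\|u\|_\infty=O_p(\sqrt d)$, Theorem 2 and Lemma 11 give $\langle\lambda,u\rangle\to\tau$ in probability. The means converge because $\|\lambda\|\le C$.

By projection, we may assume $\|\widetilde\lambda\|\le C$. The mutual information between $u$ and the sample is at most $nB$. The vector $u$ is sub-Gaussian with variance proxy $1/h_L$. The Donsker–Varadhan inequality gives $\mathbb E\langle\widetilde\lambda,u\rangle\le C\sqrt{n/h_L}\to0$. Therefore
$$
\mathbb E\|\lambda-\widetilde\lambda\|\ge\mathbb E\langle\lambda-\widetilde\lambda,u\rangle\ge\tau-o(1).\qquad∎
$$

### A.9 Proof of Theorem 7

*Part 1.* The order $\widehat\ell$ is correct whenever $\max_\ell|\widetilde D_\ell-D_\ell(P)|\le(\epsilon_2-\epsilon_1)/4$. Apply Theorem 4 and Markov's inequality.

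*Part 2.* For $L\ge3$, use the global configuration with $\tau=\tau_0$. All densities lie in $[1/2,2]$, and $D(m_0)=0$. Suppose $\epsilon_2\le\tau_0^2/4$. Choose $M$ large and $\alpha$ small so that the spiked bound in Lemma 13 is at most $\epsilon_1/2+o_p(1)$.

With probability tending to one, zero is the only correct order under the spiked prior. With probability tending to one, zero is incorrect under the diffuse prior. A rule with the stated guarantee would force total variation distance at least $0.8-o(1)$. Lemma 12 excludes this for $n\le c_M\alpha d^{L-1}/(2\tau_0^2)$.

For $L=2$, compare $\sigma$ with the laws $P_z$ from Appendix A.7, using a fixed small $\tau$. The same argument applies. ∎
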